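# Scoring Rules behind Targeted Acquisition Criteria, with Application to the TMSE and the Threshold-Weighted CRPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acquisition criteria for Gaussian Process (GP) models can be built as expected values of proper scoring rules, as was recently done with the threshold-weighted Continuous Ranked Probability Score (CRPS). We study the reverse problem: which criteria, given as functions of the predictive mean and variance, come from a scoring rule? For criteria that scale around a threshold, we prove that these are exactly the ones with the supermartingale property. It follows that the Targeted Mean Square Error (TMSE) and the criteria of Bichon and Ranjan are expected scores. We also characterize the criteria that are Bayes risks of the kriging mean. The TMSE is the risk of a hinge loss, and the expected threshold-weighted CRPS is the risk of a weighted absolute error. In general, the supermartingale property is not sufficient, and neither is any local condition. The obstruction is a minimum principle for Bayes risks, which we establish with a sharp constant. Proofs are given in the appended supplementary material.

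## 1 Introduction

Gaussian Process (GP) models are a standard tool for estimating an excursion set $\{x: f(x)\ge t\}$ from few evaluations of $f$. Many sequential strategies for this task start from a function of the predictive mean and variance. Pointwise strategies evaluate $f$ where this function is largest. Stepwise Uncertainty Reduction (SUR; Bect et al., 2012) strategies minimize the expectation of its future integral. Examples include the Targeted Mean Square Error (TMSE) and its integrated version TIMSE (Picheny et al., 2010), the straddle (Bryan et al., 2005), and the criteria of Bichon et al. (2008) and Ranjan et al. (2008).

Friedli et al. (2025) obtain such a function from a proper scoring rule, the threshold-weighted CRPS, by averaging the score under the forecast itself. They point out that the entropy and Bernoulli variance criteria arise likewise from the logarithmic and Brier scores. Their two remaining competitors, TMSE and TIMSE, come with no such interpretation, yet perform much like the CRPS with a Gaussian weight. This suggests the question of the present paper: *which acquisition criteria are expected scores, and of which scoring rules?* A positive answer tells which loss a strategy reduces, and provides a matching metric for validation data.

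The usual definitions do not settle this. The TMSE is the expectation of the announced variance times a weight of the outcome. Read as a score, this is improper, since announcing variance zero costs nothing. The same holds for the Bichon and Ranjan criteria.

On convex classes of distributions, expected scores are the concave functions that have supergradients (Savage, 1971; Gneiting and Raftery, 2007). On finite spaces, concavity is also equivalent to decreasing on average under every experiment (DeGroot, 1962). Bect and Zhu (2026) show that this equivalence fails on general spaces, and ask whether all uncertainty functionals are expected scores. Our setting differs because the Gaussian family is not convex. One has to decide whether a criterion has a concave extension to mixtures (cf. Frongillo and Kash, 2021). For Gaussian measures, Bect et al. (2019) show that Bayes risks decrease on average, and that this implies their supermartingale property. Neiswanger et al. (2022) identify losses for several criteria of Bayesian optimization, and Huang et al. (2026) derive criteria from losses. We are not aware of converse results for the Gaussian family, nor of proper scores for the TMSE, Bichon or Ranjan criteria.

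Our main contributions are a converse for scale-free criteria, a characterization of the risks of point predictions, and a non-local obstruction showing that the converse fails in general. Section 2 fixes the setting. Section 3 contains the general results, and Section 4 applies them to established criteria. Section 5 concludes.

## 2 Gaussian Process Models and Selection Criteria

### 2.1 Model and criteria

A *model* consists of a compact metric space $\mathcal X$ with a probability measure $\mathbb P_{\mathcal X}$, a GP $\xi$ with continuous paths, and a noise variance $\tau^2\ge0$. We observe $Z_i=\xi(x_i)+\varepsilon_i$, with independent $\varepsilon_i\sim\mathcal N(0,\tau^2)$. The posterior mean and covariance are $m_n$ and $k_n$, and $q_n(x)=(m_n(x),k_n(x,x))$.

A point $q=(m,v)$ of $\mathbb H=\mathbb R\times[0,\infty)$ stands for the law $\mathcal N_q=\mathcal N(m,v)$. We write $\sigma=\sqrt v$, and $\mathbb E_q$ for the expectation when $Y\sim\mathcal N_q$. Throughout, $N$ is standard Gaussian with CDF $\Phi$ and density $\phi$, and $\phi_v$ is the density of $\mathcal N(0,v)$.

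A *criterion* is a continuous function $G:\mathbb H\to\mathbb R$ of at most polynomial growth. Our examples, extended to $v=0$ by continuity, are

$$
\begin{aligned}
\mathrm{CRPS}_\gamma(q)&=\int\Phi\Big(\frac{u-m}{\sigma}\Big)\Phi\Big(\frac{m-u}{\sigma}\Big)\,d\gamma(u), &
\mathrm{TMSE}_\zeta(q)&=v\,\phi_{v+\zeta^2}(m-t),\\
\mathrm{EF}_p(q)&=\mathbb E_q\big[(\kappa^p\sigma^p-|Y-t|^p)_+\big], &
\mathrm{STR}(q)&=\kappa\sigma-|m-t|.
\end{aligned}
$$

Here $\zeta\ge0$, $\kappa>0$, and $\gamma\ne0$ has a bounded density $w$. Friedli et al. (2025) use $\gamma_1$, with density $\mathbf 1\{u\ge t\}$, and $\gamma_2=\mathcal N(t,\sigma_\gamma^2)$. The Bichon and Ranjan criteria are $\mathrm{EF}_1$ and $\mathrm{EF}_2$, and $\mathrm{STR}$ is the straddle.

### 2.2 Sequential design

**Pointwise selection criteria.** The next point maximizes $x\mapsto G(q_n(x))$. This strategy does not change if $G$ is replaced by $\psi\circ G$ with $\psi$ strictly increasing.

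**SUR selection criteria.** Let $H_n=\int G(q_n(x'))\,\mathbb P_{\mathcal X}(dx')$. The next point minimizes $J_n(x)=\mathbb E_{n,x}[H_{n+1}]$, the conditional expectation when $x_{n+1}=x$. The kriging update formulas give

$$
H_n-J_n(x)=\int D_G\big(q_n(x'),s_n(x,x')\big)\,\mathbb P_{\mathcal X}(dx'),\qquad
s_n(x,x')=\frac{k_n(x,x')^2}{k_n(x,x)+\tau^2},\tag{1}
$$

where $0/0=0$ and

$$
D_G(m,v,s)=G(m,v)-\mathbb E\,G(m+\sqrt s\,N,\;v-s),\qquad 0\le s\le v .
$$

Following Bect et al. (2019), $G$ has the *supermartingale property* if $(H_n)$ is a supermartingale for every model and every sequential design.

## 3 Acquisition Criteria as Expected Scores

### 3.1 Expected scores and the heat equation

A *loss* is a Borel function $L:\mathbb R\to\mathbb R$ of at most exponential growth, and we put $\bar L(q)=\mathbb E_qL(Y)$. In the following definitions, $K=\mathbb H$ unless stated otherwise.

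- $G$ is an *expected score* on $K\subset\mathbb H$ if there are losses $S(q,\cdot)$ such that $\mathbb E_{q'}S(q,Y)\ge\mathbb E_{q'}S(q',Y)=G(q')$ for all $q,q'\in K$. The rule $S$ is strictly proper if equality forces $q=q'$.
- $G$ is a *Bayes risk* on $K$ if $G=\inf_a\bar L_a$ on $K$ for some family of losses. Expected scores are the Bayes risks for which the infimum can be attained.
- $G$ is *decreasing on average* (Bect et al., 2019) if $\int G\,d\pi\le G(q)$ whenever $\pi$ is a *splitting* of $q$, that is, a probability measure on $\mathbb H$ with $\int\mathcal N_{q'}\,\pi(dq')=\mathcal N_q$.

For a function $F$ of $(m,v)$ we write, in the sense of distributions,

$$\rho_F=\partial_vF-\tfrac12\partial_m^2F .$$

On $\{v>0\}$, every $\bar L$ is smooth and solves the heat equation $\rho_{\bar L}=0$.

**Theorem 1.** *Let $G$ be a criterion.*

*(a) The supermartingale property, the inequality $D_G\ge0$, and the inequality $\rho_G\ge0$ on $\{v>0\}$ are equivalent.*

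*(b) $G$ is a Bayes risk if and only if it is decreasing on average. In that case it has the supermartingale property.*

*(c) If $G$ is $C^2$ near a point $q$ with $v>0$ and $\rho_G(q)>0$, then $G$ coincides near $q$ with a criterion that is an expected score.*

*Proof.* Supplementary material (Part A). Part (b) adapts the Hahn–Banach argument behind the duality theorem of Edwards (1966). ∎

Thus the heat inequality is necessary, and its strict form is locally sufficient. Whether it is globally sufficient depends on the splittings of a Gaussian that kriging updates cannot produce.

The infimum in (b) need not be attained. Part A shows that $(v-1)_+$, a truncated variance as in Bogunovic et al. (2016), is a Bayes risk but not an expected score.

### 3.2 Pointwise selection criteria

For pointwise selection we may relabel the values of $G$. On a compact window, it is then enough that $G$ increases with the variance and has at most one peak in the mean.

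**Theorem 2.** *Let $K\subset\{v>0\}$ be a compact rectangle and let $G$ be $C^2$ near $K$. Assume that, on $K$, $\partial_vG>0$ everywhere and $\partial_m^2G<0$ wherever $\partial_mG=0$. Then for all large $\beta$, the function $-e^{-\beta G}$ is the expected score on $K$ of a strictly proper rule.*

*Proof.* Supplementary material (Part B.1). ∎

Without a single peak, a different phenomenon appears. A Bayes risk cannot have a narrow trench in $m$ that persists over a long range of variances.

**Theorem 3.** *(a) For every $R>3$ there is $T=T(R)<\infty$ with the following property. Let $\delta>0$, $v_0>T\delta^2$ and*

$$K=[m_0-R\delta,\,m_0+R\delta]\times[v_0-T\delta^2,\,v_0].$$

*If $G$ is a criterion and $\psi\circ G$ is a Bayes risk on $K$ for some strictly increasing $\psi$, then*

$$G(m_0,v_0)\ \ge\ \min\{G(m,v):(m,v)\in K,\ |m-m_0|\ge\delta\}.\tag{2}$$

*(b) For $R=3$, no such $T$ exists.*

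*(c) There is a smooth criterion $G\ge0$ with $G(\cdot,0)=0$, $\partial_vG>0$ and $\rho_G>0$, such that $\psi\circ G$ is not a Bayes risk for any strictly increasing $\psi$.*

*Proof.* Supplementary material (Parts B.2 and B.3). The proof uses the fundamental solution of Jones (1977). ∎

By Theorem 1, the criterion in (c) has the supermartingale property without being decreasing on average. The converse of Proposition 3.4 of Bect et al. (2019) is therefore false, already when $\mathcal X$ is a single point. This criterion also agrees with an expected score near every point of $\{v>0\}$, so no differential inequality can characterize expected scores.

The classical minimum principle for $\rho_G\ge0$ involves the whole lower edge of $K$, whereas (2) omits its middle part. Behind this is a fact about mixtures (Part B.3): $\mathcal N(m_0,v_0)$ is a mixture of Gaussians *all* of whose means are at distance at least $\delta$ from $m_0$. A kriging mean, in contrast, stays close to its initial value with positive probability.

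### 3.3 SUR selection criteria

For SUR strategies the freedom to relabel disappears, as part (a) of the next theorem shows. We call $G$ *scale-free of order* $p>0$ if $G(m,v)=\sigma^pg(z)$ for $v>0$, where $z=(m-t)/\sigma$. This covers $\mathrm{CRPS}_{\gamma_1}$, $\mathrm{TMSE}_0$, $\mathrm{EF}_p$ and $\mathrm{STR}$.

**Theorem 4.** *(a) Let $G\ge0$ be a nonzero criterion with $G(\cdot,0)=0$. Suppose that some criterion $\widetilde G$ is a Bayes risk, and that the two SUR criteria order the candidates identically, ties included, in every model. Then $G$ is a Bayes risk.*

*(b) A scale-free criterion has the supermartingale property if and only if it is an expected score on $\{v>0\}$. The score can be taken of the form*

$$S(q,y)=a(z)\,(y-t)_+^p+b(z)\,(t-y)_+^p .$$

*(c) For $\eta>0$, the criterion $G_\eta(m,v)=\mathrm{CRPS}_{\gamma_1}(m,(v-\eta)_+)$ has the supermartingale property. However, no Bayes risk lies between $G_\eta$ and $CG_\eta$, for any constant $C$.*

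*Proof.* Supplementary material (Part C.1). The change of variables in (b) is the one that turns excessive functions of a diffusion into concave functions (Dayanik and Karatzas, 2003, following Dynkin). ∎

By (c), the scaling assumption in (b) cannot be dropped even for a single threshold. Merely ignoring variance below a tolerance gives a SUR strategy that no integrated Bayes risk reproduces.

We next ask when the loss can be based on a point prediction $a$ alone. A *point loss* is a function

$$\ell(a,y)=\int_{\min(a,y)}^{\max(a,y)}\nu(b,\,y-b)\,db,\tag{3}$$

with $\nu\ge0$ Borel and of polynomial growth. Up to this growth condition, these are the losses that vanish at $a=y$, are absolutely continuous in $a$, and do not decrease as $a$ moves away from $y$.

**Theorem 5.** *For a criterion $G$, the following are equivalent.*

*(i) There is a point loss with $G(q)=\mathbb E_q\ell(m,Y)=\min_a\mathbb E_q\ell(a,Y)$ for all $q$.*

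*(ii) $G(\cdot,0)=0$, and there is a Borel function $\nu\ge0$ of polynomial growth such that, on $\{v>0\}$,*

$$\rho_G(m,v)=\frac1v\int_0^\infty r\,\phi_v(r)\,\nu(m,r)\,dr.\tag{4}$$

*In that case one may take (3), with $\nu$ extended evenly in its second argument.*

*Proof.* Supplementary material (Part C.2). It decomposes the loss into binary decisions, in the spirit of Ehm et al. (2016). ∎

Equation (4) says that $v^{3/2}\rho_G(m,v)$, as a function of the precision $1/v$, is the Laplace transform of a nonnegative function. Inverting this transform recovers the loss.

## 4 Application to Established Criteria

**Theorem 6.** *(a) $\mathrm{TMSE}_0$ is the Bayes risk, attained at $a=m$, of the hinge loss*

$$\ell_t(a,y)=\Big(\tfrac12|y-t|-\operatorname{sign}(y-t)\,(a-t)\Big)_+ .$$

*For $\zeta>0$, the same holds for $\mathrm{TMSE}_\zeta$ and the loss $\int\ell_u\,d\gamma_2(u)$, with $\sigma_\gamma=\zeta$.*

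*(b) Let $c(z)=(1+z^2)\Phi(-z)-z\phi(z)$. For $\sigma_\gamma=\zeta>0$, $\mathrm{TMSE}_\zeta$ is the expected score on $\{v>0\}$ of the strictly proper rule*

$$S(q,y)=\int\Big[c\Big(\frac{m-u}{\sigma}\Big)(y-u)_++c\Big(\frac{u-m}{\sigma}\Big)(u-y)_+\Big]\,d\gamma_2(u).$$

*(c) $\mathrm{CRPS}_\gamma$ is the Bayes risk, attained at $a=m$, of the weighted absolute error (3) with*

$$\nu(b,r)=\frac1{\sqrt2\,\pi}\int_0^\pi w\Big(b+\frac{r\cos\theta}{\sqrt2}\Big)\,d\theta .$$

*(d) The Bichon, Ranjan and straddle criteria are expected scores on $\{v>0\}$.*

*(e) If a criterion has the form $\kappa\sigma+h(m)$ and $h$ has a strict local minimum, then no strictly increasing transformation of it is a Bayes risk. This applies to the straddle for a range $[t_1,t_2]$ with $t_1<t_2$, where $h(m)=-\min_j|m-t_j|$.*

*Proof.* Supplementary material (Part D). ∎

The SUR criterion built on $\mathrm{TMSE}_\zeta$ is the TIMSE. By (a), the TIMSE strategy is thus one-step Bayes optimal for a margin-based classification loss, with margin equal to half the distance from the outcome to the threshold.

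Part (b) gives a structural counterpart to the similarity observed by Friedli et al. (2025). Both $\mathrm{TMSE}_\zeta$ and $\mathrm{CRPS}_{\gamma_2}$ integrate a proper score over thresholds against the same measure. The CRPS uses the Brier score, which records the side of the threshold on which the outcome falls. The TMSE uses a score that also records how far away it falls.

Part (c) shows that a criterion does not identify its score. The CRPS-based designs are also the designs of an experimenter who is judged on the kriging mean alone.

In Part E, we give a necessary and sufficient condition for consistency of SUR designs of this form. It holds for the TIMSE, for the SUR Bichon criterion of Duhamel et al. (2023), and for every $\mathrm{CRPS}_\gamma$. This includes the infinite measure $\gamma_1$, for which the bounded-loss argument of Friedli et al. (2025) does not directly apply.

## 5 Discussion and Conclusions

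The classical single-threshold criteria considered here are all expected proper scores. Their differences can therefore be discussed as differences between losses, which are explicit for the TMSE and the threshold-weighted CRPS. This property is fragile. A variance tolerance or a second threshold can destroy it, and the supermartingale property does not guarantee it.

Our results concern continuous functions of the marginal mean and variance, with known hyperparameters. Theorem 2 is restricted to compact windows. Outside the classes of Theorems 2, 4(b) and 5, the exact condition of Theorem 1(b) involves all splittings and may be hard to check. A description of the extreme splittings of a Gaussian would make it more explicit. Criteria that depend on posterior covariances, and hence on multivariate scores, are a further direction.

---

# Supplementary Material

## A Theorem 1: General conditions

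**(a)** Each $H_n$ is integrable, because $G$ has polynomial growth, $k_n(x,x)\le k_0(x,x)$, and $\mathbb E|m_n(x)|^j\le\mathbb E|\xi(x)|^j$ for $j\ge1$. If $D_G\ge0$, then (1) gives the supermartingale property. Conversely, let $0<s\le v$. Take a single site with law $\mathcal N(m,v)$ and $\tau^2=v(v-s)/s$. Then $H_0-J_0=D_G(m,v,s)$.

If $G$ is smooth with derivatives of polynomial growth, differentiation in $s$ gives

$$D_G(m,v,s)=\int_0^s\mathbb E\,\rho_G(m+\sqrt r\,N,\,v-r)\,dr,$$

so $D_G\ge0$ if and only if $\rho_G\ge0$. In general, apply this to

$$G^\epsilon(m,v)=\iint G(m+\epsilon x,v+\epsilon h)\,\chi(x,h)\,dx\,dh,$$

where $\chi$ is a smooth probability density with compact support in $\{h>0\}$. Each of the two inequalities passes from $G$ to $G^\epsilon$ by averaging, and back by letting $\epsilon\to0$.

**(b)** Let $W_j(q)=\mathbb E_q[1+Y^{2j}]\ge1+m^{2j}+v^j$. Every criterion is dominated by a multiple of some $W_j$, and is therefore integrable under every splitting.

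If $G=\inf_a\bar L_a$ and $\pi$ splits $q$, then $\int G\,d\pi\le\int\bar L_a\,d\pi=\bar L_a(q)$ for each $a$. Hence $G$ is decreasing on average. The splitting $\mathcal N(m,s)\otimes\delta_{v-s}$ then gives $D_G\ge0$.

Conversely, let $G$ be decreasing on average and fix $q$. On the vector space of criteria, define

$$P(F)=\inf\{\bar L(q):\ L\text{ continuous of polynomial growth},\ \bar L\ge F\text{ on }\mathbb H\}.$$

This functional is finite and sublinear. By the Hahn–Banach theorem, there is a linear functional $\Lambda\le P$ with $\Lambda(G)=P(G)$. It is positive, since $P(F)\le0$ for $F\le0$. Applying $\Lambda\le P$ to $\pm\bar L$ gives $\Lambda(\bar L)=\bar L(q)$.

On compactly supported functions, $\Lambda$ is given by a Radon measure $\pi$. Let $F\ge0$ be a criterion, and choose $j$ with $F/W_j\to0$ at infinity. Take continuous compactly supported cutoffs $\chi_i\uparrow1$, with $\chi_i=1$ on the ball of radius $i$. Then

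$$0\le\Lambda\big((1-\chi_i)F\big)\le o(1)\,W_j(q).$$

By monotone convergence, $\Lambda(F)=\int F\,d\pi$, and by linearity this holds for all criteria. Taking $F=\bar L$ with $L$ bounded and continuous shows that $\pi$ splits $q$. Therefore

$$G(q)\le P(G)=\int G\,d\pi\le G(q).$$

As $q$ was arbitrary, $G$ is the infimum of the functions $\bar L\ge G$.

**(c)** For $q_0$ near $q$, write $q'=q_0+(x,h)$ and put

$$U_{q_0}(q')=G+G_mx+G_v(x^2+h)+\tfrac13G_{mv}(x^3+3xh)+\tfrac16(G_{vv}+2)(x^4+6x^2h+3h^2),$$

where $G$ and its partial derivatives are evaluated at $q_0$. This polynomial solves the heat equation, so it equals $\bar L$ for $L=U_{q_0}(\cdot,0)$. Taylor's formula gives, uniformly in $q_0$ near $q$,

$$U_{q_0}(q')-G(q')=\rho_G(q_0)\,x^2+h^2+o(x^2+h^2).$$

Hence $U_{q_0}(q')\ge G(q')$ for all $q_0,q'$ in a small closed ball $B$ around $q$, with equality at $q'=q_0$. The criterion $\min_{q_0\in B}U_{q_0}$ is an expected score and equals $G$ on $B$. ∎

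**The truncated variance.** If $\pi$ splits $(m,v)$, then $\int e^{\lambda(m'-m)+\lambda^2(v'-v)/2}\,d\pi=1$ for all $\lambda$. Letting $\lambda\to\infty$, Fatou's lemma gives $v'\le v$ almost surely. So $(v-1)_+$ is decreasing on average, and thus a Bayes risk.

If it were an expected score, the loss $L=S((0,\tfrac12),\cdot)$ would satisfy $L(y)=\bar L(y,0)\ge0$ and $\bar L(0,\tfrac12)=0$. Then $L=0$ almost everywhere, contradicting $\bar L(0,2)\ge1$.

## B Proofs for pointwise criteria

### B.1 Theorem 2: A single peak

Let $A=-e^{-\beta G}$. Then $A_{mm}=\beta e^{-\beta G}(G_{mm}-\beta G_m^2)$, which by compactness is negative on $K$ for large $\beta$. Fix such a $\beta$, and bounds $0<b_0\le A_v\le b_1$ on $K$.

For $q_0=(m_0,v_0)\in K$, let $a=A_m(q_0)$, $b=A_v(q_0)$ and

$$S(q_0,y)=A(q_0)+a(y-m_0)+\frac b\lambda\Big(e^{-\lambda v_0}\cosh\big(\sqrt{2\lambda}\,(y-m_0)\big)-1\Big).$$

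For $q=q_0+(x,h)\in K$, we have

$$\mathbb E_qS(q_0,Y)=A(q_0)+ax+Q,\qquad Q=\frac b\lambda\big(e^{\lambda h}\cosh(\sqrt{2\lambda}\,x)-1\big).$$

This equals $A(q_0)$ at $q=q_0$. Concavity in $m$ gives

$$A(q)\le A(q_0)+ax+\Delta,\qquad\Delta=A(m_0+x,v_0+h)-A(m_0+x,v_0).$$

It remains to choose $\lambda$ so that $Q>\Delta$ whenever $(x,h)\ne0$.

If $h\le-b_1/(b_0\lambda)$, then $\Delta\le b_0h\le-b_1/\lambda<Q$.

Otherwise, let $c_0=e^{-b_1/b_0}$. Then $e^{\lambda h}\ge c_0$ and $e^{\lambda h}\ge1+\lambda h+c_0\lambda^2h^2/2$. Together with $\cosh(\sqrt{2\lambda}x)\ge1+\lambda x^2$, this yields

$$Q\ge bh+b_0c_0\big(x^2+\lambda h^2/2\big).$$

On the other hand, $\Delta\le bh+C|h|(|x|+|h|)$, where $C$ is a Lipschitz constant of $A_v$ on $K$. For $\lambda$ large, independently of $q_0$, the first bound exceeds the second unless $x=h=0$. ∎

### B.2 A minimum principle

**Lemma 1.** *For $R>3$ there is $T$ such that the following holds. If $U$ is a smooth solution of $\rho_U=0$ near $[-R,R]\times[0,T]$, and $U\ge0$ on $\{1\le|m|\le R\}\times[0,T]$, then $U(0,T)\ge0$.*

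*Proof.* Averaging $U(m,v)$ and $U(-m,v)$, we may assume that $U$ is even in $m$. Let $T\ge3$, choose $b$ with $1<b<(R-1)/2$, and put

$$\lambda_0=\frac{\pi^2}{8b^2}\ >\ \lambda_1=\frac{\pi^2}{2(R-1)^2}.$$

With $e(m)=\sin\frac{\pi(m-1)}{R-1}$, define

$$I(v)=\int_1^RU(m,v)\,e(m)\,dm\ge0,\qquad M(v)=\max_{|m|\le1}\big(-U(m,v)\big)_+ .$$

All constants below depend only on $R$ and $b$.

*Step 1: the positive part decays slowly.* Two integrations by parts give

$$I'(v)=-\lambda_1I(v)+\frac{\pi}{2(R-1)}\big(U(1,v)+U(R,v)\big)\ge-\lambda_1I(v).$$

So $e^{\lambda_1v}I(v)$ is nondecreasing.

*Step 2: the negative part decays faster.* The function

$$-M(1)\,e^{-\lambda_0(v-1)}\,\frac{\cos(\pi m/(2b))}{\cos(\pi/(2b))}$$

solves the heat equation. It lies below $U$ on the lower and lateral edges of $[-1,1]\times[1,T]$. By the comparison principle, $M(v)\le C_1e^{-\lambda_0(v-1)}M(1)$ for $v\ge1$.

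*Step 3: the positive part controls the negative part.* Jones (1977) proves that for every $\epsilon>0$, the heat operator has a fundamental solution supported in the strip $\mathbb R\times[0,\epsilon]$. Let $E$ be such a solution for $\epsilon=\frac12$, so that $\rho_E$ is the Dirac mass at the origin. By hypoellipticity, $E$ is smooth away from the origin.

Choose a smooth $\chi(m)$ equal to one on $[-2,2]$ and supported in $(-3,3)$. Choose a smooth $\vartheta(v)$ equal to one on $[\frac14,\frac32]$ and supported in $(0,2)$. The test function $F=\chi\vartheta U$ satisfies $F=E*\rho_F$. Evaluating at $(m,1)$ with $|m|\le1$ gives

$$U(m,1)=-\int_{1/2}^1\int_{2\le|x|\le3}E(m-x,1-h)\Big(\chi'(x)\,\partial_mU(x,h)+\tfrac12\chi''(x)\,U(x,h)\Big)\,dx\,dh .$$

Here $|m-x|\ge1$, so $E$ and $\partial_mE$ are bounded on the domain of integration. Integrating by parts in $x$, we obtain

$$|U(m,1)|\le C\int_{1/2}^1\int_2^3|U(x,h)|\,dx\,dh .$$

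On $[2,3]$ we have $U\ge0$, and $e$ is bounded away from zero. With Step 1, this gives $M(1)\le C_2I(1)$.

*Step 4: conclusion.* Steps 1–3 yield

$$M(T-1)\le C_1C_2\,e^{-(\lambda_0-\lambda_1)(T-2)}\,I(T-1).$$

The solution $U+M(T-1)$ is nonnegative on the lower and lateral edges of $[-R,R]\times[T-1,T]$. It therefore dominates the solution with the same initial values and zero lateral values.

Let $p_R$ be the Dirichlet heat kernel of $(-R,R)$, started at $0$ and taken at time one. It is positive inside the interval, and $p_R'(R)<0$ by Hopf's lemma. Thus $p_R\ge c_1e$ on $[1,R]$ for some $c_1>0$, and

$$U(0,T)+M(T-1)\ge\int_{-R}^Rp_R(m)\big(U(m,T-1)+M(T-1)\big)\,dm\ge c_1I(T-1).$$

It suffices to choose $T$ with $C_1C_2e^{-(\lambda_0-\lambda_1)(T-2)}\le c_1$. ∎

### B.3 Theorem 3: Trenches

**(a)** Let $K'=\{(m,v)\in K:|m-m_0|\ge\delta\}$ and $g_*=\min_{K'}G$. If $\bar L\ge\psi\circ G$ on $K$, then Lemma 1 applies to

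$$U(x,h)=\bar L\big(m_0+\delta x,\ v_0-T\delta^2+\delta^2h\big)-\psi(g_*).$$

It gives $\bar L(m_0,v_0)\ge\psi(g_*)$. Taking the infimum over $L$ yields $\psi(G(m_0,v_0))\ge\psi(g_*)$, which is (2).

Lemma 1 also shows that $\bar L|_{K'}\mapsto\bar L(m_0,v_0)$ is a well-defined positive functional on a subspace of $C(K')$ containing the constants. By the Hahn–Banach and Riesz theorems, it is represented by a probability measure on $K'$. This is the splitting announced in Section 3.2.

**(b)** The function $-e^{-\pi^2v/8}\cos(\pi m/2)$ equals $\bar L$ for $L(y)=-\cos(\pi y/2)$, so it is an expected score. For every $v$, it is negative at $m=0$ and nonnegative for $1\le|m|\le3$.

**(c)** Let $f_0(m)=\cos(\pi m/2)\mathbf 1\{|m|\le1\}$, so that

$$f_0''+\tfrac{\pi^2}4f_0=\tfrac\pi2(\delta_{-1}+\delta_1)\ge0 .$$

Let $f_1$ be the convolution of $f_0$ with a smooth probability density supported in $(-1,1)$. Then $0\le f_1\le1$, $f_1(0)>0$, and $f_1(m)=0$ for $|m|\ge2$. The smooth function $F(m,v)=1-e^{-\pi^2v/8}f_1(m)$ satisfies $F\ge0$, $\partial_vF\ge0$ and $\rho_F\ge0$.

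For $\epsilon>0$ and a smooth probability density $\omega$ supported in $(0,1)$, set

$$G(m,v)=\epsilon v+\int_0^vF(m,v-r)\,\omega(r)\,dr .$$

This criterion is smooth and nonnegative, and vanishes at $v=0$. Moreover,

$$\rho_G(m,v)=\epsilon+F(m,0)\,\omega(v)+\int_0^v\rho_F(m,v-r)\,\omega(r)\,dr\ge\epsilon,$$

and in the same way $\partial_vG\ge\epsilon$. For $v\ge1$,

$$G(m,v)=\epsilon v+1-c_2e^{-\pi^2v/8}f_1(m),$$

with $c_2>0$ independent of $\epsilon$.

Take $R=4$, $\delta=2$, $m_0=0$ and $v_0=4T(4)+1$. The right side of (2) is at least one, while $G(0,v_0)<1$ for small $\epsilon$. Part (a) concludes the proof. ∎

## C Proofs for SUR criteria

### C.1 Theorem 4: Scale-free criteria

**(a)** Put $\widetilde G_0(q)=\widetilde G(q)-\mathbb E_q\widetilde G(Y,0)$. This is again a Bayes risk, since the same function is subtracted from every loss.

Consider two independent sites with laws $q_1,q_2$, masses $\theta,1-\theta$, and no noise. By (1), their gains are $\theta G(q_1)$ and $(1-\theta)G(q_2)$ for $G$. For $\widetilde G$, they are $\theta\widetilde G_0(q_1)$ and $(1-\theta)\widetilde G_0(q_2)$.

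Fix $q_2$ with $G(q_2)>0$. Taking $q_1$ with zero variance shows that $\widetilde G_0(q_2)>0$. For arbitrary $q_1$, choose $\theta\in(0,1]$ producing a tie for $G$. The corresponding tie for $\widetilde G$ gives

$$\widetilde G_0(q_1)=G(q_1)\,\widetilde G_0(q_2)/G(q_2).$$

So $G$ is a positive multiple of a Bayes risk.

**(b)** An expected score on $\{v>0\}$ satisfies $D_G\ge0$ for $s<v$, by the argument in Part A(b). Continuity extends this to $s=v$.

For the converse, let

$$A_\pm(q)=\mathbb E_q\big(\pm(Y-t)\big)_+^p=\sigma^pa_\pm(z),\qquad B=A_++A_-,\qquad r=A_+/B .$$

The functions $a_\pm$ are smooth and positive, with $a_+'>0>a_-'$. Hence $r$ is a function of $z$ alone, with positive derivative and limits $0$ and $1$. It follows that $(m,v)\mapsto(r,v)$ is a diffeomorphism of $\{v>0\}$ onto $(0,1)\times(0,\infty)$. Since $G$ is scale-free, $G=B\,\Psi(r)$ for a continuous function $\Psi$ on $(0,1)$.

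Both $A_+$ and $B$ solve the heat equation. For smooth $\Psi$, the chain rule therefore gives

$$\rho_G=-\tfrac12B\,(\partial_mr)^2\,\Psi''(r).$$

By locally uniform approximation, this identity holds for continuous $\Psi$ in the sense of distributions. Thus $\rho_G\ge0$ if and only if $\Psi$ is concave.

In that case, take a supporting line at $r(z)$, written as $\Psi(r')\le a(z)r'+b(z)(1-r')$. Multiplying by $B(q')$ gives

$$G(q')\le a(z)A_+(q')+b(z)A_-(q')=\mathbb E_{q'}S(q,Y),$$

with equality at $q'=q$.

**(c)** If $v-s\ge\eta$, then $D_{G_\eta}(m,v,s)=D_{\mathrm{CRPS}_{\gamma_1}}(m,v-\eta,s)$. This is nonnegative because $\mathrm{CRPS}_{\gamma_1}$ is an expected score. If $v-s<\eta$, then $D_{G_\eta}=G_\eta\ge0$.

Suppose that $G_\eta\le\widetilde G\le CG_\eta$ with $\widetilde G=\inf_a\bar L_a$. Evaluating at $v=0$ shows that every $L_a$ is nonnegative. For $0<v'<v$, completing the square gives, for all $y$,

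$$\phi_v(y-m)\ge\sqrt{v'/v}\;e^{-(m-m')^2/(2(v-v'))}\,\phi_{v'}(y-m').$$

Integrating against $L_a$ and taking the infimum, we obtain

$$C\,G_\eta(m,v)\ge\sqrt{v'/v}\;e^{-(m-m')^2/(2(v-v'))}\,G_\eta(m',v').\tag{5}$$

Choose $(m,v)=(t-x,\eta+1)$ and $(m',v')=(t,\eta+x^{-2})$, with $x\ge2$. Then $G_\eta(m',v')=1/(2\sqrt\pi\,x)$ and $x^2/(1-x^{-2})\le x^2+2$. So the right side of (5) is at least a positive constant times $\phi(x)/x$. On the left side,

$$G_\eta(m,v)\le\int_x^\infty\Phi(-u)\,du\le\phi(x)/x^2 .$$

This contradicts (5) for large $x$. ∎

### C.2 Theorem 5: Point predictions

For a point loss and $v>0$, define

$$U_b^\pm(q)=\mathbb E_q\big[\nu(b,Y-b)\,\mathbf 1\{\pm(Y-b)>0\}\big],\qquad U_b=U_b^+-U_b^- .$$

These functions solve the heat equation. By Tonelli's theorem,

$$\mathbb E_q\ell(a,Y)=\int_a^\infty U_b^+(q)\,db+\int_{-\infty}^aU_b^-(q)\,db.\tag{6}$$

*Step 1: if the mean is optimal, then $\nu$ is even.* By (6), optimality of $a=m$ means that $\int_m^{m+h}U_b(m,v)\,db\le0$ for $h$ of either sign. Fix $v$. The map $m\mapsto U_b(m,v)$ is locally Lipschitz, uniformly for bounded $b$. Dividing by $|h|$ and letting $h\to0$ from both sides shows that $b\mapsto U_b(b,v)$ vanishes at its Lebesgue points.

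Hence, for almost every $b$,

$$\int_0^\infty\big(\nu(b,r)-\nu(b,-r)\big)\,\phi_v(r)\,dr=0$$

for all rational $v>0$, and by continuity for all $v>0$. Uniqueness of Laplace transforms gives $\nu(b,r)=\nu(b,-r)$ almost everywhere. Changing $\nu$ on a null set does not affect (6), so we may take $\nu$ even in $r$.

*Step 2: the risk when $\nu$ is even.* In this case

$$U_b(m,v)=\int_0^\infty\nu(b,r)\big[\phi_v(r-m+b)-\phi_v(r+m-b)\big]\,dr .$$

This is nonnegative for $m\ge b$ and nonpositive for $m\le b$. By (6), $a=m$ is optimal, and the minimal risk is

$$G_\ell(q)=\int\tfrac12\Big(U_b^+(q)+U_b^-(q)-\operatorname{sign}(m-b)\,U_b(q)\Big)\,db .$$

The function $G_\ell$ is continuous for $v>0$, and is bounded by $\sigma$ times a function of polynomial growth. So it is a criterion vanishing at $v=0$, where the mean is trivially optimal.

Since $U_b(b,v)=0$, the operator $\partial_v-\frac12\partial_m^2$ maps the integrand to $\frac12\partial_mU_b(b,v)\,\delta_b(m)$, where

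$$\tfrac12\partial_mU_b(b,v)=\frac1v\int_0^\infty r\,\phi_v(r)\,\nu(b,r)\,dr .$$

The integrand is nonnegative with a locally bounded integral, so Fubini's theorem applies against test functions. Integrating over $b$ shows that $G_\ell$ satisfies (4).

*Step 3: conclusion.* Steps 1 and 2 show that (i) implies (ii). Given (ii), build $\ell$ from the even extension of $\nu$. Then $F=G-G_\ell$ satisfies $\rho_F=0$ and $F(\cdot,0)=0$. Theorem 1(a), applied to $\pm F$, gives $D_F=0$. Taking $s=v$ yields $F=0$. ∎

## D Theorem 6: Established criteria

**(a)** Since $\phi_v(m-t)$ solves the heat equation,

$$\rho_{\mathrm{TMSE}_0}=\phi_v(m-t)=\frac1v\int_{|m-t|}^\infty r\,\phi_v(r)\,dr .$$

Thus (4) holds with $\nu(b,r)=\mathbf 1\{|r|>|b-t|\}$. The loss (3) is the length of the part of the segment from $a$ to $y$ that is strictly closer to $t$ than to $y$. This length is $\ell_t(a,y)$. For $\zeta>0$, integrate over the threshold, using

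$$\int v\,\phi_v(m-u)\,d\gamma_2(u)=\mathrm{TMSE}_\zeta(q).\tag{7}$$

**(b)** For $p=1$, we have $a_+(z)=\phi(z)+z\Phi(z)$ and $a_-(z)=a_+(-z)$. Differentiation gives $c'=-2a_-$.

Fix $u$, and let $z=(m-u)/\sigma$ and $z'=(m'-u)/\sigma'$. Under $q'$, the integrand of $S(q,Y)$ has expectation

$$\sigma'\big[c(z)a_+(z')+c(-z)a_-(z')\big].$$

Its derivative in $z$ is $2\sigma'[a_+(z)a_-(z')-a_-(z)a_+(z')]$. This has the sign of $z-z'$, because $a_+/a_-$ is strictly increasing. So $z=z'$ is the unique minimizer. Expanding the products shows that the minimum is $\sigma'\phi(z')=v'\phi_{v'}(m'-u)$.

By (7), $S$ is proper with expected score $\mathrm{TMSE}_\zeta$. Equality requires $z=z'$ for almost every $u$, which forces $q=q'$.

**(c)** The function $F=\Phi((u-m)/\sigma)$ solves the heat equation, so $\rho_{F(1-F)}=(\partial_mF)^2$. Hence

$$\rho_{\mathrm{CRPS}_\gamma}(m,v)=\int\phi_v(m-u)^2\,w(u)\,du .$$

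For $d\in\mathbb R$, the substitution $x^2=r^2-2d^2$ gives

$$\frac1v\int_{\sqrt2|d|}^\infty\frac{r\,\phi_v(r)}{\pi\sqrt{r^2-2d^2}}\,dr=\frac{e^{-d^2/v}}{2\pi v}=\phi_v(d)^2 .$$

Therefore (4) holds with

$$\nu(b,r)=\frac1\pi\int_{2(u-b)^2<r^2}\frac{w(u)\,du}{\sqrt{r^2-2(u-b)^2}} .$$

Setting $u=b+r\cos\theta/\sqrt2$ gives the stated expression, which is bounded and even in $r$.

**(d)** By the tower property, as in the computation of the SUR Bichon criterion by Duhamel et al. (2023),

$$\mathbb E\,\mathrm{EF}_p(m+\sqrt sN,\,v-s)=\mathbb E_q\big[(\kappa^p(v-s)^{p/2}-|Y-t|^p)_+\big].\tag{8}$$

For $s>0$, this is strictly less than $\mathrm{EF}_p(q)$. For the straddle, $D_{\mathrm{STR}}\ge0$ follows from Jensen's inequality. Theorem 4(b) applies in both cases.

**(e)** Let $m_0$ be the strict local minimum. Choose $\delta,\epsilon>0$ such that $h(m)\ge h(m_0)+\epsilon$ for $\delta\le|m-m_0|\le4\delta$. For large $v_0$,

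$$\kappa\Big(\sqrt{v_0}-\sqrt{v_0-T(4)\delta^2}\Big)<\epsilon,$$

so (2) fails with $R=4$. ∎

## E Consistency of the SUR strategies

A design is *quasi-SUR* if $J_n(x_{n+1})\le\inf J_n+\epsilon_n$ for all large $n$, with $\epsilon_n\to0$. We follow the supermartingale method of Bect et al. (2019) and use their Proposition 2.9: under any sequential design, $m_n$ and $k_n$ almost surely converge uniformly to continuous limits $m_\infty$ and $k_\infty$.

**Theorem 7.** *Let $G\ge0$ be a criterion with $G(\cdot,0)=0$ and the supermartingale property. Then $H_n\to0$ almost surely, for every model and every quasi-SUR design, if and only if*

$$D_G(m,v,s)>0\quad\text{whenever }0<s\le v\text{ and }G(m,v)>0.\tag{9}$$

*Condition (9) holds for $\mathrm{TMSE}_\zeta$, $\mathrm{EF}_p$ and $\mathrm{CRPS}_\gamma$.*

*Proof.* Assume (9). The gains $H_n-J_n(x_{n+1})$ are nonnegative, and their expectations sum to at most $H_0$. So they tend to zero almost surely, and so does $\sup_x(H_n-J_n(x))$.

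Fix an outcome for which this and the uniform convergence hold. Then $H_n\to\int G(q_\infty)\,d\mathbb P_{\mathcal X}$. If the limit is positive, there is $x$ in the support of $\mathbb P_{\mathcal X}$ with $G(q_\infty(x))>0$. In particular $k_\infty(x,x)>0$, so $s_n(x,\cdot)\to s_\infty(x,\cdot)$ uniformly and $s_\infty(x,x)>0$. Since $D_G$ is continuous, (1) gives

$$\int D_G\big(q_\infty(x'),s_\infty(x,x')\big)\,\mathbb P_{\mathcal X}(dx')=0 .$$

The integrand is continuous and nonnegative, and by (9) it is positive at $x'=x$. This is a contradiction.

Conversely, suppose that (9) fails at $(m,v,s)$. Take two sites of equal mass, one with law $\mathcal N(m,v)$ and one with zero variance, and let $\tau^2=v(v-s)/s$. Both gains vanish. Evaluating the second site forever is then a SUR design, along which $H_n$ is constant and positive.

For the examples, (8) covers $\mathrm{EF}_p$. Gaussian convolution gives $D_{\mathrm{TMSE}_\zeta}=s\,\phi_{v+\zeta^2}(m-t)>0$, which with (1) also identifies $J_n$ as the TIMSE. Finally, by the law of total variance, $D_{\mathrm{CRPS}_\gamma}$ is the $\gamma$-integral over $u$ of the variance of the updated probability of exceeding $u$. For $s>0$, this variance is positive at every $u$. ∎
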